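# The Size of Regular Partitions of Latent Feature Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regular partitions have been proposed for feature extraction and link prediction, in the hope that structured graphs escape the tower-type bounds of the regularity lemma. We determine how many parts are needed in two latent feature models, up to a constant factor in the exponent, for small $\epsilon$ and large graphs. First, let the edge probability be a fixed increasing bi-Lipschitz function of the inner product of features in the unit ball of $\mathbb R^d$, where $d\ge2$. In the worst case, the smallest $\epsilon$-regular partition has
$$\exp\Theta\big(\min\{d,m\}\ln(2+m/d)\big)\ \text{parts},\qquad m=\epsilon^{-2}\ln(1/\epsilon).$$
For Gaussian kernel graphs of unrestricted dimension, the answer is $(1/\epsilon)^{\Theta(1/\epsilon^2)}$. Second, we solve the same problem for mixed membership block models with $k$ communities, for all $k$ up to a tower of height $\epsilon^{-1/8}$. There are three regimes, and for $k\ge\epsilon^{-3}$ the answer is $k^{\Theta(m)}$. The lower bounds allow irregular pairs, whereas the matching upper bounds use none.

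## 1 Introduction

A basic task in the study of networks is to explain the edges by features attached to the vertices. Xu, Ni and Zhu (2020) approach it through Szemerédi's regularity lemma (Szemerédi, 1978). They compute an $\epsilon$-regular partition, average the features over each part, and fit a Gaussian or bilinear kernel to the averages. Their guarantees assume that the partition has no irregular pairs and that its number of parts $K$ is $o(n)$, where $n$ is the number of vertices. They also conjecture, informally, that regularity algorithms converge quickly when the connectivity is highly structured. The reach of their method therefore depends on how large $K$ has to be when the edges really are generated by latent features.

For arbitrary graphs, $K$ can be a tower of height polynomial in $1/\epsilon$ (Gowers, 1997; Moshkovitz and Shapira, 2016), and irregular pairs cannot be avoided (see Conlon and Fox, 2012). Structure helps considerably. Graphs of VC-dimension $d$ need only $(1/\epsilon)^{O(d)}$ parts (see Fox et al., 2019). Stable graphs need no irregular pairs (Malliaris and Shelah, 2014), and recent quantitative versions of this result appear in (Conant and Terry, 2026; Coregliano and Jeronimo, 2026). Closest to our setting, a bounded positive semidefinite kernel can be approximated within $\delta$ in $L^2$ using $\exp O(\delta^{-2})$ parts (Boedihardjo et al., 2023; see also Jain et al., 2023).

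Lower bounds for such nearly constant approximations do not apply to regular partitions, because a regular pair may be far from constant. The closest applicable bound that we know for a geometric graph is $2^{\Omega(1/\epsilon)}$, proved for the hemisphere graph and valid even for weak regularity (Lovász and Szegedy, 2007).

In this paper, we find the order of $\ln K$ in two models. Write $L:=\ln(1/\epsilon)$ and $m:=\epsilon^{-2}L$, and let $\epsilon$ be small and $n$ large. In the *kernel model*, the features lie in the unit ball of $\mathbb R^d$ with $d\geq 2$, and a link function turns a bounded bilinear form into an edge probability. For every increasing bi-Lipschitz link, the worst-case value of $\ln K$ has order
$$\Phi(\epsilon,d):=\min\{d,m\}\,\ln(2+m/d).$$
In the *mixed membership model* (Airoldi et al., 2008), each feature is a probability vector on $k$ communities. For $k$ up to a tower of height $\epsilon^{-1/8}$, the order is
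$$\Psi(\epsilon,k):=\begin{cases}k\ln\dfrac{2}{k\epsilon^2},&2\le k\le\epsilon^{-2},\\[2mm] \epsilon^{-2}\ln^2(2k\epsilon^2),&\epsilon^{-2}<k<\epsilon^{-3},\\[1mm] \epsilon^{-2}L\ln k,&k\ge\epsilon^{-3}.\end{cases}$$
Some upper limit on $k$ is necessary, by the regularity lemma itself.

These results show how far the method of Xu, Ni and Zhu can be taken. Their two assumptions on the partition can always be met in these models once $n$ is large. However, for the Gaussian kernel in high dimension, no algorithm can guarantee fewer than $(1/\epsilon)^{c/\epsilon^2}$ parts. For $\epsilon^{-3}\le n\le(1/\epsilon)^{c/\epsilon^2}$, there are even examples in which every regular partition has parts of only $O(\epsilon^{-3}\ln n)$ vertices. Thus latent features do not by themselves give small regular partitions. This does not contradict their theorems, which concern separable block models with few communities.

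The lower bounds are our main contribution. They use Gowers's principle that resolving one level of a graph forces a partition to resolve a much larger next level. The upper bounds combine the extraction method of Malliaris and Shelah with classical mistake bounds from online learning and with Spencer's discrepancy theorem. A function of the same shape as $\Phi$, with $\ln n$ in place of $L$, governs the compression of inner products (Alon and Klartag, 2017).

The paper proceeds as follows. Section 2 defines the models and controls the edge noise. Section 3 shows that certain layered block models force many parts. Section 4 realizes these block models by latent features and proves the lower bounds. Section 5 constructs matching partitions with no irregular pairs.

## 2 Latent Feature Graphs

In this section, we fix the definitions and show that edge densities between large sets are determined by the features. Throughout, $\epsilon$ is sufficiently small. Constants, including the threshold for $\epsilon$, depend at most on the link function.

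For vertex sets $S,T$, let $\delta(S,T)$ be the fraction of ordered pairs in $S\times T$ that are edges.

**Definition 1.** *A pair $(P,P')$ is $\epsilon$-regular if $|\delta(S,T)-\delta(P,P')|\le\epsilon$ for all $S\subset P$ and $T\subset P'$ with $|S|\ge\epsilon|P|$ and $|T|\ge\epsilon|P'|$. A partition into $K$ parts is $\epsilon$-regular if the part sizes differ by at most one and at most $\epsilon K^2$ of the $K^2$ ordered pairs of parts are irregular.*

Given a symmetric matrix $W\in[0,1]^{n\times n}$, the random graph $G$ contains each edge $uv$, $u\ne v$, independently with probability $W_{uv}$.

**Definition 2.** *We consider two ways to generate $W$ from features $x_1,\dots,x_n$.*

- *Kernel model: $W_{uv}=\sigma(\langle x_u,\theta x_v\rangle)$. Here the features lie in the unit ball of $\mathbb R^d$, the matrix $\theta$ is symmetric with operator norm at most $1$, and $\sigma:[-1,1]\to[0,1]$ is the link.*
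- *Mixed membership model: $W_{uv}=\langle x_u,Bx_v\rangle$. Here the features are probability vectors in $\mathbb R^k$, and $B\in[0,1]^{k\times k}$ is symmetric.*

On unit vectors, the Gaussian kernel $e^{-\|x-y\|^2}$ is the kernel model with $\theta=I$ and the bi-Lipschitz link $\sigma(t)=e^{2t-2}$. In the other direction, any positive semidefinite $W\in[0,1]^{n\times n}$ is a Gram matrix, so it is a kernel model with $d=n$ and the Lipschitz link $\max\{t,0\}$. This includes weighted Gaussian kernels with unbounded features.

Let $\overline W(S,T)$ be the average of $W$ over $S\times T$, and put $s_0:=2400\,\epsilon^{-2}\ln n$.

**Lemma 1.** *With probability at least $1-1/n$, all sets $S,T$ of size at least $s_0$ satisfy $|\delta(S,T)-\overline W(S,T)|\le\epsilon/10$.*

*Proof.* Let $|S|=a$ and $|T|=b$. The missing loops change the expectation by at most $1/s_0\le\epsilon/20$. Each edge is counted at most twice. By Hoeffding's inequality, a further deviation of $\epsilon/20$ has probability at most
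$$2e^{-\epsilon^2ab/400}\le2n^{-3(a+b)},$$
where we used $ab\ge s_0(a+b)/2$. There are at most $n^{a+b}$ choices of $S$ and $T$. Summing over $a$ and $b$ finishes the proof. □

## 3 Forcing Many Parts via Layered Block Models

In this section, we prove the lemma behind both lower bounds. A community that fills an $\epsilon$-fraction of some part is large enough to serve as the set $T$ in Definition 1. It then prevents other parts from mixing the communities that it distinguishes. Those communities in turn occupy substantial fractions of their own parts, and the argument repeats.

**Definition 3.** *Consider a block model whose labels form disjoint layers $U_1,\dots,U_H$, with $H\geq2$ and symmetric edge probabilities $W_{ab}$. A label $y$ distinguishes labels $a$ and $b$ if $|W_{ay}-W_{by}|\ge5\epsilon$. For $0<\beta\le1$, the model is a $\beta$-chain if*

- *$|U_1|\le\epsilon^{-1/2}$;*
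- *for each $i\ge2$, any two distinct labels in $U_i$ are distinguished by at least $\beta|U_{i-1}|$ labels in $U_{i-1}$.*

A labeling of $n$ vertices is *balanced* if each label in $U_i$ is carried by $(1\pm0.01)\,n/(H|U_i|)$ vertices. Such a labeling exists whenever $n\ge100H\max_i|U_i|$. Independent random labels with these proportions are balanced with probability tending to one, so the lemma below also applies to the usual stochastic block model.

**Lemma 2.** *Let $G$ be generated by a $\beta$-chain with a balanced labeling, and suppose $\beta/H\ge\epsilon^{1/4}$. With probability at least $1-1/n$, every $\epsilon$-regular partition of $G$ satisfies*
$$K\ge\min\Big\{\frac{|U_H|}{2H},\ \frac{\epsilon n}{2s_0}\Big\}.$$

*Proof.* Assume the event of Lemma 1. Take an $\epsilon$-regular partition with $K<\epsilon n/(2s_0)$, so that every part has at least $s_0/\epsilon$ vertices. Put $\gamma:=\beta/H$. Call a vertex *resolved* if at least an $\epsilon$-fraction of its part carries its label.

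Choose a uniform vertex $v$, a uniform vertex $v'$ in the part of $v$, and an independent uniform vertex $z$.

*Claim 1: with probability at most $6\epsilon$, the vertex $z$ is resolved and its label distinguishes the labels of $v$ and $v'$.*

Let $P$ and $P'$ be the parts of $v$ and $z$. They form an irregular pair with probability at most $2\epsilon$. Now condition on $P$ and on a resolved $z$ for which $(P,P')$ is regular. Let $T$ be the set of vertices of $P'$ with the label of $z$, and let
$$S:=\{u\in P:W_{uz}>\delta(P,P')+2\epsilon\}.$$
If $|S|\ge\epsilon|P|$, Lemma 1 gives $\delta(S,T)>\delta(P,P')+\epsilon$, which contradicts regularity. The same argument applies to downward deviations. Hence all but $2\epsilon|P|$ vertices $u\in P$ have $W_{uz}$ in one interval of length $4\epsilon$. Both $v$ and $v'$ are uniform in $P$, so $z$ distinguishes them with conditional probability at most $4\epsilon$. This proves Claim 1.

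Let $f_i$ be the fraction of all vertices that lie in layer $i$ and are unresolved. Let $g_i$ be the probability that $v$ and $v'$ both lie in layer $i$ and have different labels.

*Claim 2: $f_i\le\gamma/4$ for all $i$, and $g_i\le\gamma^2/128$ for all $i\ge2$.*

Each label has at most $\epsilon n$ unresolved vertices, so $f_1\le\epsilon^{1/2}\le\gamma/4$. Suppose $f_{i-1}\le\gamma/4$. Then any two distinct labels in $U_i$ are distinguished by at least $(0.99\gamma-\gamma/4)n\ge\gamma n/2$ resolved vertices. By Claim 1,
$$g_i\le\frac{12\epsilon}{\gamma}\le12\epsilon^{1/4}\gamma^2\le\frac{\gamma^2}{128}.$$
The parts in which layer $i$ has share at most $\gamma/8$ contribute at most $\gamma/8$ to $f_i$. In any other part, for an unresolved vertex of layer $i$, the other labels of that layer have total share at least $\gamma/8-\epsilon\ge\gamma/16$. Therefore
$$f_i\le\frac\gamma8+\frac{16g_i}{\gamma}\le\frac\gamma4,$$
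and Claim 2 follows by induction.

By the Cauchy–Schwarz inequality, $v$ and $v'$ both lie in layer $H$ with probability at least $(0.99/H)^2$. By Claim 2, they have the same label in $U_H$ with probability at least $0.97/H^2$. Writing $V_a$ for the set of vertices with label $a$, we obtain
$$\frac{0.97}{H^2}\le\sum_P\sum_{a\in U_H}\frac{|P\cap V_a|}{n}\cdot\frac{|P\cap V_a|}{|P|}\le K\max_{a\in U_H}\frac{|V_a|}{n}\le\frac{1.01K}{H|U_H|}.$$
Thus $K\ge|U_H|/(2H)$. □

Notice that $\beta$ may be a small power of $\epsilon$. Two features therefore need to be distinguished only by rare tests, whose values lie about $\sqrt L$ standard deviations from the mean. This is where the factor $L$ in $m$ comes from.

## 4 Lower Bounds for Latent Feature Graphs

We now build chains out of features. In the main constructions, the last layer is an error-correcting code, and the layer before it consists of sign vectors. We first collect some standard facts. The blocking argument in (b) is the usual one for lower tails of sign sums (Montgomery-Smith, 1990).

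**Lemma 3.**

*(a) For integers $q\ge16$ and $D\ge1$, there is a code $\mathcal C\subset\{0,\dots,q-1\}^D$ with $|\mathcal C|\ge q^{D/2}$ in which distinct words differ in at least $D/4$ positions.*

*(b) Let $1\le\ell\le s$ be integers, and let $z$ be an integer vector with at least $s$ nonzero entries. A uniform sign vector $y$ satisfies*
$$\langle z,y\rangle\ge\sqrt{\ell s/8}\tag{1}$$
*with probability at least $11^{-\ell}$.*

*(c) Let $\mathcal Z$ be a finite set of such vectors, and let $11^{-\ell}N>8\ln|\mathcal Z|$. There are sign vectors $y^1,\dots,y^N$ such that each $z\in\mathcal Z$ satisfies (1) for at least $11^{-\ell}N/2$ of them.*

*(d) If $\ell=1$ and $\mathcal Z\subset\mathbb Z^D$, the conclusion of (c) holds with $N=C_0D$ for an absolute constant $C_0$, whatever the size of $\mathcal Z$.*

*Proof.* (a) Choose words greedily. Each chosen word excludes at most $2^Dq^{D/4}\le q^{D/2}$ words.

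(b) Split the support of $z$ into $\ell$ blocks, each of size at least $s/(2\ell)$. The sum $Z$ of $z_iy_i$ over one block is symmetric, with $\mathbb EZ^2\ge s/(2\ell)$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\Big\{Z\ge\tfrac12\sqrt{s/(2\ell)}\Big\}\ge\tfrac3{32}>\tfrac1{11}.$$
The blocks are independent, and (1) holds when all of them succeed.

(c) Take independent uniform sign vectors. By Chernoff's bound, each $z$ fails with probability at most $\exp(-11^{-\ell}N/8)$. Apply a union bound.

(d) Affine halfspaces in $\mathbb R^D$ have VC-dimension $D+1$. By the theorem of Vapnik and Chervonenkis (1971), some sample of $C_0D$ sign vectors approximates the probability of every halfspace within $1/22$. Apply this to the halfspaces (1). □

We can now prove the first main result.

**Theorem 1.** *Let $\kappa>0$, and suppose that $\sigma(t)-\sigma(t')\ge\kappa(t-t')$ for all $t\ge t'$. There are $c,\epsilon_0>0$, depending only on $\kappa$, with the following property. For all $\epsilon<\epsilon_0$, $d\ge2$ and $n\ge\epsilon^{-3}$, there are unit vectors $x_1,\dots,x_n\in\mathbb R^d$ such that, in the kernel model with $\theta=I$, with probability at least $1-1/n$ every $\epsilon$-regular partition of $G$ satisfies*
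$$K\ge\min\Big\{e^{c\,\Phi(\epsilon,d)},\ \frac{c\,\epsilon^3n}{\ln n}\Big\}.$$

*Proof.* Note that $\Phi\ge L$, so constant factors can be absorbed into $e^{c\Phi}$.

First let $d\le5$, so that $\Phi=O(L)$. Let $U_1$ consist of the feature $(1,0)$. Let $U_2$ consist of the features $(t,\sqrt{1-t^2})$, where $t\in[0,1]$ is a multiple of $5\epsilon/\kappa$. This is a $1$-chain with $|U_2|\ge\kappa/(5\epsilon)$, and Lemma 2 gives the result.

Now let $d\ge6$. For a small constant $c_1=c_1(\kappa)$, set
$$D:=\min\{d-5,\lfloor c_1m\rfloor\},\quad s:=\lceil D/4\rceil,\quad \ell:=\min\{s,\lfloor L/30\rfloor\},\quad q:=\Big\lfloor\frac{\kappa}{60\epsilon}\sqrt{\frac\ell D}\Big\rfloor.$$
If $\ell=s$, then $q=\Omega(1/\epsilon)$. Otherwise $\ell\ge L/60$, and $q\ge\lfloor(\kappa/500)\sqrt{m/D}\rfloor$. For small $c_1$, both cases give $q\ge16$ and $\ln q=\Omega(\ln(2+m/D))$. Since $D=\Omega(\min\{d,m\})$ and $D\le d$, the code of Lemma 3(a) satisfies
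$$\ln|\mathcal C|\ge\tfrac D2\ln q=\Omega(\Phi).$$

Let $\mathcal Z$ be the set of differences of distinct codewords, and put $N:=\lceil\epsilon^{-5/2}\rceil$. We have $\ln|\mathcal Z|\le2D\ln q\le2mL$ and $11^{-\ell}\ge\epsilon^{0.08}$. Hence Lemma 3(c) provides sign vectors $y^1,\dots,y^N\in\{\pm1\}^D$.

Next choose distinct points $p_1,\dots,p_N\in[0,1/2]^3$ whose coordinates are multiples of $5\epsilon/\kappa$. This is possible because there are at least $(\kappa/(10\epsilon))^3$ such points. We define three layers of features in $\mathbb R^3\oplus\mathbb R^D\oplus\mathbb R\oplus\mathbb R\subset\mathbb R^d$:
$$\begin{aligned}U_1&:=\{(e_i,\ 0,\ 0,\ 0):i=1,2,3\},\\ U_2&:=\{(p_j,\ y^j/(2\sqrt D),\ *,\ 0):j\le N\},\\ U_3&:=\{(0,\ a/(q\sqrt D),\ 0,\ *):a\in\mathcal C\}.\end{aligned}$$
In each vector, $*$ is the nonnegative number that makes the norm equal to one.

Two labels in $U_2$ have points $p_j$ that differ by at least $5\epsilon/\kappa$ in some coordinate, so one of the three labels in $U_1$ distinguishes them. For distinct $a,a'\in\mathcal C$, inequality (1) holds with $z=a-a'$ for at least an $\epsilon^{0.08}/2$ fraction of the indices $j$. For each such $j$, the edge probabilities differ by at least
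$$\kappa\,\frac{\langle a-a',y^j\rangle}{2qD}\ge\frac{\kappa\sqrt{\ell D/32}}{2qD}\ge\frac{\kappa}{12q}\sqrt{\frac\ell D}\ge5\epsilon.$$
Thus we have a $\beta$-chain with $H=3$ and $\beta=\epsilon^{0.08}/2$.

If $|U_3|>n/300$, discard codewords until $\lfloor n/300\rfloor$ remain. Since $N\le n/300$, a balanced labeling exists, and Lemma 2 completes the proof. □

In the mixed membership model, each sign vector uses up a community. This limits how rare the distinguishing tests can be, and it produces the middle regime of $\Psi$. Below, $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a value at most $1$.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$ and $k\ge2$, with $\log^*k\le\epsilon^{-1/8}$. For all sufficiently large $n$, there is a mixed membership model with $k$ communities such that, with probability at least $1-1/n$, every $\epsilon$-regular partition of $G$ has at least $e^{c\,\Psi(\epsilon,k)}$ parts.*

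*Proof.* Let $c_2$ be a small absolute constant.

If $k<1/c_2$, then $\Psi=O(L)$. Take $B=e_1e_1^{\mathsf T}$ and $U_1=\{e_1\}$. Let $U_2$ consist of the vectors $te_1+(1-t)e_2$, where $t\in[0,1]$ is a multiple of $5\epsilon$. Lemma 2 gives $K\ge1/(20\epsilon)$, which suffices.

From now on, let $k\ge1/c_2$. We use a set $I$ of at most $k/4$ *code communities*, a set of $N\le k/4$ *test communities*, and one neutral community $0$. Test $j$ has a sign vector $y^j\in\{\pm1\}^I$, and we put
$$B_{ij}:=\frac{1+y^j_i}{2}\quad(i\in I),\qquad B_{0j}:=\frac12.$$
A nonnegative integer vector $a\in\mathbb Z^I$ with sum at most $M$ defines a feature $x_a$, which equals $a/M$ on $I$ and puts its remaining mass on $0$. Then
$$\langle x_a-x_{a'},Be_j\rangle=\frac{\langle a-a',y^j\rangle}{2M}.\tag{2}$$
The last layer will consist of features $x_a$. The layer before it will consist of the pure features $e_j$ of the tests.

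*Case 1: $k\le\epsilon^{-2}$.* Set
$$D:=\lfloor c_2k\rfloor,\qquad q:=\Big\lfloor\frac1{60\epsilon\sqrt D}\Big\rfloor,\qquad M:=qD,\qquad |I|:=D.$$
For small $c_2$, we have $q\ge16/(\epsilon\sqrt k)\ge16$ and $C_0D\le k/4$. Let $a$ range over the code of Lemma 3(a). Choose the tests by Lemma 3(d) with $s=\lceil D/4\rceil$. For any two distinct codewords, at least a $1/22$ fraction of the tests make (2) at least $1/(12q\sqrt D)\ge5\epsilon$. Moreover, $\ln|\mathcal C|\ge\frac D2\ln q=\Omega(\Psi)$.

*Case 2: $A:=k\epsilon^2>1$.* Set
$$\ell:=\max\Big\{1,\Big\lfloor\frac{\ln\min\{A,1/\epsilon\}}{30}\Big\rfloor\Big\},\quad M=D:=\lfloor c_2\ell\epsilon^{-2}\rfloor,\quad q:=\Big\lfloor\frac k{4D}\Big\rfloor,\quad N:=\Big\lfloor\frac k4\Big\rfloor.$$
Since $\ell\le\sqrt A$, we have $16\sqrt A\le q\le A/c_2$. Let $I:=\{1,\dots,D\}\times\{0,\dots,q-1\}$. Represent each word of the code of Lemma 3(a) by the indicator vector $a$ of its $D$ position–symbol pairs. The difference of two distinct such vectors has at least $s:=\lceil D/4\rceil\ge\ell$ nonzero entries.

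Let $\mathcal Z$ be the set of these differences. We have
$$11^{-\ell}N\ge\frac{\epsilon^{-2}A^{0.92}}{55},\qquad 8\ln|\mathcal Z|\le16D\ln q\le16c_2\epsilon^{-2}(1+\ln A)\ln\frac A{c_2}.$$
For small $c_2$, the first quantity exceeds the second for all $A\ge1$, so Lemma 3(c) applies. For any two distinct codewords, at least an $11^{-\ell}/2$ fraction of the tests make (2) at least
$$\frac1{12}\sqrt{\frac\ell D}\ge\frac{\epsilon}{12\sqrt{c_2}}\ge5\epsilon.$$
Moreover, $\ln|\mathcal C|\ge\frac D2\ln(16\sqrt A)=\Omega(\Psi)$. For $k\geq\epsilon^{-3}$, this last estimate uses $A\ge k^{1/3}$.

It remains, in both cases, to make the first layer small. While the current first layer has $t>\epsilon^{-1/2}$ labels, put a layer of $t':=\lceil20\ln t\rceil$ new pure communities in front of it. Give the $t$ labels binary words of length $t'$ that pairwise differ in at least $t'/4$ positions. Random words have this property with positive probability, since $t^2e^{-t'/8}<1$. Use these words as the entries of $B$ between the two layers. Finally, extend $B$ symmetrically and set all other entries to zero.

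Each step at least halves $t$, so at most $N$ communities are added and at most $k$ are used in total. Two steps replace $t$ by at most $\log_2t$, so $H\le2\log^*k+2$. We obtain a $\beta$-chain with $\beta=\epsilon^{0.08}/22$, and therefore $\beta/H\ge\epsilon^{1/4}$.

For large $n$, Lemma 2 gives $K\ge|\mathcal C|/(2H)$. The factor $2H$ can be absorbed into the exponent. Indeed, $\Psi\ge L$ always, and if $H>2$ then $k>\epsilon^{-1/2}$, so that $\Psi=\Omega(\epsilon^{-1/2})$ while $\ln(2H)=O(L)$. □

## 5 Regular Partitions without Irregular Pairs

In this section, we show that Theorems 1 and 2 are optimal. We first reduce the problem to finding large sets between which $W$ is nearly constant, and then find such sets from the features. Put $\alpha:=\epsilon^3/110$.

**Lemma 4.** *Suppose that disjoint sets $R_1,\dots,R_t$, each of size at least $\lambda n$, cover all but at most $\alpha n$ vertices. Suppose that for all $i,j$, including $i=j$, there is a number $c_{ij}$ such that $|W_{uv}-c_{ij}|\le\epsilon/5$ for all but a $4\alpha$ fraction of $(u,v)\in R_i\times R_j$. If $n\ge n_0(\epsilon,\lambda)$, then with probability at least $1-1/n$ the graph $G$ has an $\epsilon$-regular partition with $K=\lceil1/(\alpha\lambda)\rceil$ parts and no irregular pairs.*

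*Proof.* Call a vertex pair exceptional if it violates the stated inequality. Let $b:=\lfloor(1-2\alpha)n/K\rfloor$. Since
$$\sum_i\lfloor|R_i|/b\rfloor\ge\frac{1-\alpha}{1-2\alpha}K-\frac1\lambda\ge K,$$
there is room for $K$ disjoint *cores* of size $b$, each inside some $R_i$. Fix the number of cores in each $R_i$ and choose them uniformly at random. For each ordered pair of cores, the fraction of exceptional pairs has mean at most $4\alpha+O(1/b)$ and variance $O(1/b)$. By Chebyshev's inequality, for large $n$ some choice makes all $K^2$ fractions at most $5\alpha$.

Distribute the remaining vertices so that the part sizes differ by at most one. Each core fills at least a $1-3\alpha$ fraction of its part. Hence, on any pair of parts, $W$ is within $\epsilon/5$ of some $c_{ij}$ outside an $11\alpha$ fraction of the vertex pairs. By Lemma 1, subsets $S,T$ of relative size at least $\epsilon$ satisfy
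$$|\delta(S,T)-c_{ij}|\le\frac\epsilon5+\frac{11\alpha}{\epsilon^2}+\frac\epsilon{10}=\frac{2\epsilon}5.$$
This also applies to the whole parts, so the pair is $\epsilon$-regular. □

In particular, an ordinary block model with $k$ communities needs only $O(k\epsilon^{-6})$ parts: take the $R_i$ to be the communities of size at least $\alpha n/k$.

Fix $\eta>0$. A *center* is a point of the feature space, that is, of the unit ball or the probability simplex. A *direction* is a vector in the unit ball in the kernel model, and a vector in $[-1,1]^k$ in the mixed membership model. A vertex set $R$ is *concentrated* around a center $w$ if, for every direction $h$, at most $\alpha|R|$ vertices $v\in R$ satisfy $\langle x_v-w,h\rangle>\eta$.

The next lemma uses the potentials of the perceptron (Novikoff, 1962) and of multiplicative weights (Kivinen and Warmuth, 1997).

**Lemma 5.** *Let $R$ be a nonempty vertex set.*

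*(a) In the kernel model, if the features of $R$ lie within distance $r$ of a center, then $R$ has a concentrated subset of size at least $\alpha^{r^2/\eta^2}|R|$.*

*(b) In the mixed membership model, $R$ has a concentrated subset of size at least $\alpha^{2\ln k/\eta^2}|R|$.*

*Proof.* Start with $w$ equal to the given center in (a), and to the uniform vector in (b). While $R$ is not concentrated around $w$, take a violating direction $h$ and replace $R$ by $\{v\in R:\langle x_v-w,h\rangle>\eta\}$. This keeps more than an $\alpha$ fraction of $R$. Then update $w$ as follows.

In (a), replace $w$ by the projection of $w+\eta h$ onto the unit ball. For every surviving vertex, $\|x_v-w\|^2$ decreases by at least $\eta^2$. So there are at most $r^2/\eta^2$ steps.

In (b), replace $w_i$ by $w_ie^{\eta h_i}/\sum_jw_je^{\eta h_j}$. By Hoeffding's lemma, for every surviving vertex the divergence $D_{KL}(x_v\|w)$ changes by
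$$-\eta\langle x_v,h\rangle+\ln\sum_jw_je^{\eta h_j}\le-\eta\langle x_v-w,h\rangle+\frac{\eta^2}2\le-\frac{\eta^2}2.$$
It is nonnegative and initially at most $\ln k$. So there are at most $2\ln k/\eta^2$ steps. □

For $k$ near $\epsilon^{-2}$, part (b) is not sharp. There we use Spencer's theorem (Spencer, 1985): any $t$ vectors in $[-1,1]^k$ can be given signs so that their signed sum has sup norm $O(\sqrt{t\ln(2+k/t)})$. The following consequence is known (see Reis and Rothvoss, 2022), and we include the proof.

**Lemma 6.** *For every probability vector $x\in\mathbb R^k$ and integer $M\ge1$, there is a probability vector $w$ with entries in $M^{-1}\mathbb Z$ such that $\|B(x-w)\|_\infty=O(\sqrt{\ln(2+k/M)/M})$.*

*Proof.* Up to an arbitrarily small error, $Bx$ is the average of a multiset of $2^JM$ columns of $B$, for large $J$. Given a multiset of $2t$ columns, pair them up and apply Spencer's theorem to the $t$ differences. The signs select one column from each pair. Keeping only the selected columns changes the average by $O(\sqrt{\ln(2+k/t)/t})$ in sup norm. Repeat until $M$ columns remain, and sum the errors over $t=M,2M,4M,\dots$. □

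**Theorem 3.** *Let $\epsilon$ be sufficiently small. In each of the following cases, with probability at least $1-1/n$, the graph $G$ has an $\epsilon$-regular partition with no irregular pairs and with the stated number of parts.*

*(a) In any kernel model with a $\Lambda$-Lipschitz link and $n\ge n_0(\epsilon,\Lambda)$, at most $e^{C\Phi(\epsilon,d)}$ parts, where $C$ depends only on $\Lambda$.*

*(b) In any mixed membership model with $k\ge2$ and $n\ge n_0(\epsilon,k)$, at most $e^{C\Psi(\epsilon,k)}$ parts, where $C$ is absolute.*

*Proof.* (a) We may assume $\Lambda\ge1$. Put $\eta:=\epsilon/(10\Lambda)$ and $r:=\min\{1,\sqrt{d/m}\}$. Cover the unit ball by $\mathcal N$ balls of radius $r$ around centers. We can take $\mathcal N\le(3/r)^d$ if $d<m$, and $\mathcal N=1$ otherwise.

While more than $\alpha n$ vertices remain, take a ball containing the most remaining features, and remove the concentrated set given by Lemma 5(a). Every removed set has size at least $\lambda n$, where $\lambda:=\alpha^{1+r^2/\eta^2}/\mathcal N$.

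Let $R,R'$ be two removed sets, possibly equal, with centers $w,w'$. For $u\in R$ and $v\in R'$,
$$\langle x_u,\theta x_v\rangle-\langle w,\theta w'\rangle=\langle x_u-w,\theta x_v\rangle+\langle x_v-w',\theta w\rangle.\tag{3}$$
The vectors $\pm\theta x_v$ and $\pm\theta w$ are directions. Hence each term on the right exceeds $\eta$ in absolute value for at most a $2\alpha$ fraction of the pairs. For all other pairs, $W_{uv}$ is within $2\Lambda\eta=\epsilon/5$ of $\sigma(\langle w,\theta w'\rangle)$. Lemma 4 now gives a partition with
$$\ln K=O\big(L+r^2m+\ln\mathcal N\big)=O(\Phi).$$
Since $\Phi=O(m)$ for every $d$, the threshold $n_0$ does not depend on $d$.

(b) Put $\eta:=\epsilon/10$. If $k\ge\epsilon^{-3}$, repeat the argument with $B$ in place of $\theta$, using Lemma 5(b) and no covering. This gives $\ln K=O(\epsilon^{-2}L\ln k)$.

If $k<\epsilon^{-3}$, take $M:=\lceil C_1\epsilon^{-2}\ln(2+k\epsilon^2)\rceil$ for a large constant $C_1$. By Lemma 6, each feature $x_v$ has a center $w$ with entries in $M^{-1}\mathbb Z$ and $\|B(x_v-w)\|_\infty\le\eta$. There are at most $\mathcal N:=\binom{M+k}{k}$ such centers.

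Group the vertices by center, and discard the groups with fewer than $\alpha n/\mathcal N$ vertices. By (3) with $B$ in place of $\theta$, the matrix $W$ is within $2\eta$ of a constant on each pair of groups. Lemma 4 therefore gives $\ln K=O(L+\ln\mathcal N)$. Finally,
$$\ln\mathcal N\le\min\Big\{k\ln\frac{e(M+k)}k,\ M\ln\frac{e(M+k)}M\Big\}=O(\Psi),$$
where we use the first expression for $k\le\epsilon^{-2}$ and the second otherwise. □

In short, forbidding irregular pairs changes the worst-case value of $\ln K$ by at most a constant factor, wherever the lower and upper bounds both apply.

## 6 Conclusion

We determined the worst-case size of regular partitions in two latent feature models, up to a constant factor in the exponent.

In Section 3, we showed that a regular partition of a layered block model must have about as many parts as the last layer has communities, divided by the number of layers. This holds even when only a small power of $\epsilon$ of the preceding layer tells two communities apart.

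In Section 4, we realized such models by inner product kernels and by mixed memberships. For the Gaussian kernel in dimension at least $\epsilon^{-2}\ln(1/\epsilon)$, the number of parts can be $(1/\epsilon)^{\Omega(1/\epsilon^2)}$. On large graphs of this kind, an algorithm that starts from polynomially many parts and at most doubles their number in each iteration needs $\Omega(\epsilon^{-2}\ln(1/\epsilon))$ iterations.

In Section 5, we matched the lower bounds by partitions with no irregular pairs. Our results concern worst-case features and leave the constants in the exponents undetermined. They also leave open how quickly particular refinement algorithms converge on block models with few communities.
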